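# The Cost of Counting Nearest Neighbor Predictions over Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a training set violates functional dependencies (FDs), the support for a prediction can be measured by the number of repairs that produce it. Fan and Koutris showed that for $k$-nearest neighbor classifiers this number is computable in polynomial time if the FDs have an lhs chain. The degree of their polynomial grows with the number $m$ of labels, and they asked whether it has to. We show that it does, already for a primary key, and we determine the optimal degree for every more general lhs chain. On $n$ tuples, counting takes time $\tilde O(nk^m)$ under a single FD and $\tilde O(n^2k^m)$ under a longer chain. For every such schema other than a key, and every $m\ge2$, a polynomial improvement would beat exhaustive search for Dominating Set and for CNF-SAT with unbounded clause width. The second factor of $n$ is the price of exact arithmetic: it is present even for $k=1$, and it disappears modulo a small prime. For a primary key, we place the exponent of $n$ between $m+1-2\sqrt m$ and $m+1$ under a hypothesis on hypercliques.

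## 1 Introduction

A classifier trained on inconsistent data may predict different labels depending on how the data is repaired. A prediction is *certifiably robust* if all repairs agree on it. When they disagree, it is useful to know how many repairs support each label.

Fan and Koutris [6] studied both questions for the $k$-nearest neighbor ($k$-NN) classifier under FDs. They proved that counting is in FP if the FD set is equivalent to one whose left-hand sides form a chain, and is #P-complete otherwise. With $n$ tuples and $m$ labels, their dynamic program uses $O(nk^{2m})$ arithmetic operations for each of $n$ distance thresholds, on numbers of up to $n$ bits. They left open whether the exponential dependence on $m$ is necessary.

**Example 1.** The following instance violates $A\to B$. Its tuples are listed by increasing distance from the test point.

| | $A$ | $B$ | $C$ | label |
|---|---|---|---|---|
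| $t_1$ | 1 | 1 | a | 1 |
| $t_2$ | 2 | 1 | a | 2 |
| $t_3$ | 1 | 2 | b | 2 |
| $t_4$ | 1 | 1 | c | 1 |
| $t_5$ | 2 | 2 | b | 1 |
| $t_6$ | 3 | 1 | a | 1 |

A repair keeps $t_6$, either $\{t_1,t_4\}$ or $\{t_3\}$, and either $t_2$ or $t_5$. Among the three nearest tuples of the four repairs, the two labels occur $(2,1)$, $(3,0)$, $(1,2)$ and $(2,1)$ times. Hence three repairs predict label 1.

A counting algorithm seems to pay for three things: about $k^m$ vectors of label counts, $n$ thresholds, and $n$ bits per number. We show that all three costs can be forced simultaneously, and that the FDs determine whether the third can be avoided.

***Our Contribution.***

- We count in time $\tilde O(n^2k^m)$ for every lhs chain, and in time $\tilde O(nk^m)$ for a single FD (Section 5). Both bounds include the cost of arithmetic.
- We prove matching conditional lower bounds for every schema that is more general than a key, every $m\ge2$, and every polynomial relation between $k$ and $n$ (Section 6).
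- We show that for a primary key the problem is #W[1]-hard with parameter $m$, and we give a conditional lower bound whose exponent is optimal up to $2\sqrt m$ (Section 7).

## 2 Related Work

***Counting Repairs.*** Livshits, Kimelfeld and Wijsen [12] identified lhs chains as the boundary of tractability for counting subset repairs. The trees of Section 3 describe the cograph structure behind their result. Calautti et al. [5] classified the problem of counting repairs that entail a query. These classifications, like that of [6], do not separate the polynomial cases from each other.

***Uncertain Neighbors and Voters.*** Karlaš et al. [9] count $k$-NN predictions under a primary key when all tuples of a block have the same label. Our hard instances mix labels within blocks, as [6] permits. Winning probabilities in plurality elections are #P-hard to compute when the number of candidates is unbounded [3, 8]. The #P-hardness statement in Theorem 6 is a translation of this known fact. It says nothing about a fixed number of labels, and does not exclude time $2^m\mathrm{poly}(n)$.

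***Fine-Grained Complexity.*** The closest lower bounds are those for Subset Sum [1] and Vector Subset Sum [4], which correspond to the factor $k^m$ alone. Enumerating part of a solution over the phases of an update sequence is an idea from dynamic lower bounds [2]; see [15] for dynamic Subset Sum. In our setting, numbers are written in unary and tuples never leave the growing neighborhood, so an update can only add to what is already there.

The bounds just cited rest on the Exponential Time Hypothesis or its strong form. Subexponential algorithms for SAT of every fixed clause width have recently been announced (see [10, 13]), so we assume neither hypothesis. We state our bounds as unconditional inequalities between exponents.

## 3 Preliminaries

An FD schema $\mathbf R$ consists of an attribute set $U$ and a set $\Sigma$ of FDs. It has an *lhs chain* if, up to equivalence, the left-hand sides of $\Sigma$ are totally ordered by inclusion. Two tuples *conflict* if together they violate $\Sigma$. A *repair* of an instance $D$ is a maximal subset without conflicts. A tuple is *certain* if it has no conflicts. We write $X^+$ for the closure of $X\subseteq U$, and $[n]=\{1,\dots,n\}$.

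***Nearest Neighbors.*** The tuples $t_1<\dots<t_n$ of $D$ are ordered by distance from the test point and have labels $L(t)\in[m]$. The *tally* of a set of tuples is its vector of label counts in $\mathbb N^m$. We write $\mathbf e_\ell$ for a unit vector, $|c|=\sum_\ell c_\ell$ and $x^c=\prod_\ell x_\ell^{c_\ell}$. A repair *predicts* $\ell$ if $\ell$ is strictly the most frequent label among its first $k$ tuples. If a repair has fewer than $k$ tuples, all of them vote. This case never arises in our hard instances.

***Repair Trees.*** A *repair tree* has tuples as leaves and alternating levels of $\otimes$-nodes and $\oplus$-nodes. Two leaves conflict when their lowest common ancestor is a $\oplus$-node. Thus a repair of a $\otimes$-node is a union of repairs of all its children, and a repair of a $\oplus$-node is a repair of one child. A *$j$-tree* has a $\otimes$-root and all leaves at depth $j$. We can add a certain tuple to a $j$-tree by attaching a new path to the root.

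### 3.1 Problem Definitions

**Definition 2** (#CR-NN$\langle\mathbf R\rangle$ [6]). Given an ordered labeled instance $D$ over $\mathbf R$, an integer $1\le k\le n$ and a label $\ell$, output the number of repairs that predict $\ell$.

We use a RAM with $O(\log n)$-bit words, and $\tilde O$ hides polylogarithmic factors. The schema is fixed, and so is $m$ except in Theorem 6. The *exponent* of a problem is the infimum of all $\gamma\ge1$ for which it has a bounded-error randomized algorithm running in time $O(n^\gamma)$. For rational $\alpha\in[0,1]$, let $e(\mathbf R,m,\alpha)$ be the exponent of #CR-NN$\langle\mathbf R\rangle$ with $m$ labels and $k\le n^\alpha$.

For problems on graphs and hypergraphs, we measure exponents in the number $N$ of vertices. Let $\mathrm{ds}_d$ be the exponent of deciding whether a graph has a dominating set of size at most $d$. Let $\mathrm{hc}_{q,d}$ be the exponent of deciding whether a $q$-uniform hypergraph has a clique of size $d$. Define

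$$\sigma=\limsup_{d\to\infty}\frac{\mathrm{ds}_d}{d},\qquad \eta=\sup_{q\ge2}\ \limsup_{d\to\infty}\frac{\mathrm{hc}_{q,d}}{d}.$$

Exhaustive search gives $\sigma,\eta\le1$.

Pătraşcu and Williams [14] reduce CNF-SAT with $\nu$ variables and $C$ clauses to Dominating Set with parameter $d$ on $O(d2^{\nu/d}+C)$ vertices. Hence $\sigma<1$ would give a $2^{(1-\varepsilon)\nu}\mathrm{poly}(C)$ algorithm for formulas of *unbounded* width. To our knowledge, no such algorithm is known.

The assumption $\eta=1$ is a weak form of the hyperclique hypothesis [11]. It permits savings for every $q$, provided that they vanish as $q$ grows.

## 4 Main Results

Attributes in $\emptyset^+$ only split an instance into parts that can be counted separately. The classification depends on what remains.

**Definition 3.** Let $\mathbf R$ have an lhs chain, and delete the attributes of $\emptyset^+$ from $U$ and from every FD. The *type* of $\mathbf R$ is the first of the following that applies to the resulting FD set:

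- *trivial*, if it is equivalent to the empty set;
- *key*, if it is equivalent to one key constraint;
- *single*, if it is equivalent to one FD;
- *nested*, otherwise.

**Example 4.** Over $R(A,B,C,D)$, the sets $\{\emptyset\to A\}$, $\{A\to BCD\}$, $\{A\to B\}$ and $\{A\to B,\ AC\to D\}$ have these four types, in order.

**Theorem 5 (Main Theorem).** *Let $\mathbf R$ have an lhs chain, let $m\ge2$, and let $\alpha\in[0,1]$ be rational. Then $e=e(\mathbf R,m,\alpha)$ satisfies the following.*

- *If $\mathbf R$ has trivial type, then $e=1$.*
- *If $\mathbf R$ has key type, then for every integer $1\le r<m$,*
$$\eta\cdot\min\{\alpha,\tfrac r{r+1}\}\cdot(m+1-r)\ \le\ e\ \le\ 1+\alpha m.$$
- *If $\mathbf R$ has single type, then $\sigma(1+\alpha m)\le e\le1+\alpha m$.*
- *If $\mathbf R$ has nested type, then $\sigma(2+\alpha m)\le e\le2+\alpha m$.*

Suppose that $\sigma=1$. For unrestricted $k$, the exponent is then exactly $m+1$ for single type and $m+2$ for nested type. For $k=1$ and two labels, a single FD allows near-linear time, whereas every nested schema requires time $n^{2-o(1)}$. This is not an effect of output size, since the answer has $O(n)$ bits.

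Suppose that $\eta=1$ and $\mathbf R$ has key type. Taking $r=\lfloor\sqrt m\rfloor$ gives $m+1-2\sqrt m\le e\le m+1$ for unrestricted $k$. Taking $r=1$ gives $\alpha m\le e\le\alpha m+1$ for $\alpha\le1/2$.

***Modular Counting.*** Our proofs also show that, for both single and nested type, counting modulo a given prime $p\le n$ has exponent between $\sigma(1+\alpha m)$ and $1+\alpha m$.

***Unbounded Number of Labels.*** The qualitative answer to the question of [6] needs no assumption on $\sigma$ or $\eta$.

**Theorem 6.** *Let $\mathbf R$ have an lhs chain, and let $m$ be part of the input. If $\mathbf R$ has trivial type, then #CR-NN$\langle\mathbf R\rangle$ is in FP. Otherwise it is #P-hard, and it is #W[1]-hard with parameter $m$ under Turing reductions.*

## 5 Algorithms

We first relate schemas to repair trees, in both directions.

**Lemma 7.** *Let $\mathbf R$ have an lhs chain.*

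1. *Every instance has a repair tree of constant depth, computable in time $\tilde O(n)$.*
2. *Every ordered labeled 2-tree can be realized in linear time as an instance over $\mathbf R$ if the type is not trivial. The same holds for 3-trees if the type is single or nested, and for 4-trees if it is nested.*

*Proof.* Take $\Sigma$ with totally ordered left-hand sides, and let $S_0=\emptyset^+$. Given the closed set $S_{2i}$, call an FD $X\to Y$ of $\Sigma$ *active* if $Y\not\subseteq X\cup S_{2i}$. If there is one, let $X_{i+1}$ be the smallest active left-hand side, and put $S_{2i+1}=S_{2i}\cup X_{i+1}$ and $S_{2i+2}=S_{2i+1}^+$. Both steps strictly enlarge the set. If there is none, stop with $h=i$ and $S_{2h+1}=U$. We obtain

$$S_0\subsetneq S_1\subsetneq\dots\subsetneq S_{2h}\subseteq S_{2h+1}=U.$$

The set $\Sigma$ implies $\emptyset\to S_0$ and $S_{2i-1}\to S_{2i}$ for $i\in[h]$. Conversely, suppose that $X\to Y$ is first inactive at stage $i$. Then $X_1,\dots,X_i\subseteq X$, so these new FDs derive $X\cup S_{2i}\supseteq Y$ from $X$. The two FD sets are therefore equivalent. It follows that two tuples conflict exactly when the first $S_j$ on which they differ has even index.

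For (1), take a $\oplus$-root, and let the nodes at depth $j+1$ be the classes of tuples that agree on $S_j$.

For (2), observe that $h=0$ gives trivial type, $h=1$ with $S_2=U$ gives key type, and $h=1$ never gives nested type. So in each claimed case for $j$-trees, the first $j$ inclusions are strict. Map a leaf to the tuple that has 0 on $S_0$, the identifier of its depth-$i$ ancestor on $S_i\setminus S_{i-1}$ for $1\le i<j$, and its own identifier elsewhere. Leaves whose lowest common ancestor has depth $i-1$ first differ on $S_i$. They conflict exactly when $i$ is even, that is, when this ancestor is a $\oplus$-node. ∎

In (2), we may number the inner nodes within $[4n]$ and give $t_\tau$ the identifier $\tau(4|U|n+1)$. By the triangle inequality, the prescribed order is then the order of distance from the origin in every $p$-norm. Hence our lower bounds also hold for the geometric variant of the problem in [6].

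For trivial type, the repairs are the classes of tuples that agree on $\emptyset^+$. We can inspect them all in time $\tilde O(n)$, for any number of labels.

### 5.1 An Algorithm for All Chains

Let $I_{\le\tau}=I\cap\{t_1,\dots,t_\tau\}$. Summing over repairs $I$, define

$$F_\tau=\sum_I x^{\mathrm{tally}(I_{\le\tau})},\qquad G_\tau=\sum_{I\ni t_\tau}x^{\mathrm{tally}(I_{\le\tau})},\qquad G=\sum_{\tau=1}^nG_\tau .$$

For $|c|=k$, the coefficient of $x^c$ in $G$ counts the repairs whose first $k$ tuples have tally $c$. Repairs with fewer than $k$ tuples are counted by the terms of $F_n$ of degree below $k$. It therefore suffices to compute $G$ and $F_n$ modulo $x_1^{k+1},\dots,x_m^{k+1}$. Two such truncated polynomials with $b$-bit coefficients can be multiplied in time $\tilde O(bk^m)$, by Kronecker substitution and fast integer multiplication.

**Lemma 8.** *For every lhs chain, counting takes time $\tilde O(n^2k^m)$. Counting modulo a prime $p\le n$ takes time $\tilde O(nk^m)$.*

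*Proof.* Read the repair tree as an arithmetic formula. It evaluates to $F_\tau$ when leaf $t_i$ holds $x_{L(t_i)}$ for $i\le\tau$ and 1 for $i>\tau$. Replace each gate by a balanced binary tree, so that the depth is $O(\log n)$, and store the value of every gate.

Start with all leaves equal to 1. For $\tau=1,\dots,n$, set leaf $t_\tau$ first to 0 and then to $x_{L(t_\tau)}$, updating its ancestors each time. The difference of the two root values is $G_\tau$. In total we perform $O(n\log n)$ polynomial operations. The coefficients have $O(n)$ bits, or $O(\log n)$ bits modulo $p$. ∎

### 5.2 A Faster Algorithm for One FD

**Lemma 9.** *For key type and single type, counting takes time $\tilde O(nk^m)$.*

*Proof.* We count separately in each class of tuples that agree on $\emptyset^+$ and add the results. So assume that the only FD is $X\to Y$. Call the $X$-classes *groups* and the $XY$-classes *options*. A repair chooses one option from each group.

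Let $f_g^\tau=\sum_o x^{\mathrm{tally}(o_{\le\tau})}$, where $o$ ranges over the options of group $g$. Its coefficients sum to at most $n$. It changes only at tuples of $g$, so all versions of all these polynomials can be listed in time $\tilde O(nk^m)$. Let $g(\tau)$ be the group of $t_\tau$, and let $h_\tau$ be the monomial that the option of $t_\tau$ contributes to $f^\tau_{g(\tau)}$.

We use binary splitting. For an interval $J\subseteq[n]$, put $A(J)=\{g(\tau):\tau\in J\}$ and

$$H_J=\sum_{\tau\in J}h_\tau\prod_{g\in A(J)\setminus\{g(\tau)\}}f_g^\tau .$$

Then $H_{\{\tau\}}=h_\tau$ and $H_{[n]}=G$. Let $J_1,J_2$ be the halves of $J$. For $g\notin A(J_i)$, the polynomial $f_g^\tau$ is the same for all $\tau\in J_i$. Hence

$$H_J=\sum_{i=1,2}H_{J_i}\prod_{g\in A(J)\setminus A(J_i)}f_g^{\min J_i}.$$

A product of $j$ group polynomials has coefficients of $O(j\log n)$ bits, and $|A(J)|\le|J|$. With balanced product trees, this step takes time $\tilde O(|J|k^m)$. Each of the $O(\log n)$ levels of the recursion thus takes time $\tilde O(nk^m)$. One more product tree gives $F_n=\prod_g f_g^n$. ∎

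## 6 Hardness Result

This section proves the lower bounds of Theorem 5 for single and nested type. We begin by passing from winning labels to exact tallies. If every repair of $D$ has at least $|c|\ge1$ tuples, let $\mathrm{cnt}(D,c)$ be the number of repairs whose first $|c|$ tuples have tally $c$.

**Lemma 10.** *Let $k=|c|$. The value $\mathrm{cnt}(D,c)$ can be computed from $2^{m-1}$ counting queries. Each adds $O(mk)$ certain tuples to $D$ and has neighborhood size $O(mk)$. If $k=1$, one query with neighborhood size 1 suffices.*

*Proof.* The case $k=1$ is immediate. In general, for each $S\subseteq\{2,\dots,m\}$, put certain tuples before all of $D$: $k-c_1+1$ with label 1, and $k-c_\ell+\mathbf 1[\ell\in S]$ with each label $\ell\ge2$. Increase the neighborhood size by their number.

Consider a repair whose first $k$ original tuples have tally $c'$, and let $\delta_\ell=(c'_1-c_1)-(c'_\ell-c_\ell)$. It predicts 1 exactly when $\delta_\ell\ge\mathbf 1[\ell\in S]$ for all $\ell\ge2$. Adding the answers with signs $(-1)^{|S|}$ therefore counts the repairs with all $\delta_\ell=0$. Since $|c'|=|c|$, these are the repairs with $c'=c$. ∎

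Appending certain tuples at the far end of these query instances does not change the answers. We call this *padding*. In all reductions, we repeat each query logarithmically many times to make errors negligible.

**Theorem 11.** *Let $\gamma_0=1+\alpha m$ if $\mathbf R$ has single type, and $\gamma_0=2+\alpha m$ if it has nested type. Then $e(\mathbf R,m,\alpha)\ge\sigma\gamma_0$.*

*Proof.* For single type and $\alpha=0$ there is nothing to prove, so we exclude this case. The reduction passes through the following problem.

> **Coefficient.** We are given a prime $p$, a nonempty set $V$ of monomials $x^vz^j$ with all $v_\ell<K$ and $j<Z$, and polynomials $P_{s,i}$ over $\mathbb F_p$ supported on $V$, for $s\in[T]$ and $i\in[M]$. For a target $x^cz^\zeta$ with all $c_\ell<K$ and $\zeta<Z$, compute its coefficient in $\sum_{s=1}^T\prod_{i=1}^MP_{s,i}$.

We call $s$ a *phase* and write $\Lambda=M|V|p\log(2TKZ)$. The phases will become distance thresholds, the exponents of $x$ will become tallies, and the exponents of $z$ will become digit positions in the answer.

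**Step 1:** We encode Dominating Set. Here $d$ is a large constant and $N\to\infty$. Constants hidden in exponents do not depend on $d$.

**Sublemma 1.** *Deciding whether an $N$-vertex graph has a dominating set of size at most $d$ reduces, with bounded error, to $N^{O(\sqrt d)}$ instances of Coefficient with*

$$T,Z\le N^{d/\gamma_0+O(\sqrt d)},\qquad K\le N^{\alpha d/\gamma_0+O(\sqrt d)},\qquad\Lambda\le N^{O(\sqrt d)}.$$

*The reduction takes time $N^{d/\gamma_0+O(\sqrt d)}$. For single type $Z=1$, and for $\alpha=0$ we have $K=1$.*

*Proof of Sublemma 1.* Let $\kappa=\lceil\sqrt d\rceil$, and split a sequence of $d$ vertices into $\kappa$ pieces of length at most $\kappa$. Choose a prime $N^\kappa<p\le2N^\kappa$. For each piece $j$, fix a surjection from $\mathbb F_p^*$ onto its possible contents.

For a vertex $w$, let $\phi_{w,j}(u)$ be 1 if the vertices named by $u$ in piece $j$ dominate $w$, and 0 otherwise. Choose independent uniformly random functions $\rho_j:\mathbb F_p^*\to\mathbb F_p$, and put

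$$P(u_1,\dots,u_\kappa)=\prod_{w}\Big(\sum_{j=1}^\kappa\phi_{w,j}(u_j)\Big)\cdot\prod_{j=1}^\kappa\rho_j(u_j).$$

Since $\kappa<p$, the first product is nonzero exactly when $u$ names a dominating set. The sum of $P$ over $(\mathbb F_p^*)^\kappa$ is a polynomial of degree $\kappa$ in the values of the $\rho_j$, and distinct points $u$ contribute distinct monomials. So the sum is zero if there is no dominating set. Otherwise it is nonzero with probability at least $1-\kappa/p$, by the Schwartz–Zippel lemma.

Interpolate every $\phi_{w,j}$ and $\rho_j$ by a polynomial of degree at most $p-2$. Then $P$ has $M=N+\kappa$ factors, each a sum of univariate polynomials, and its degree in each variable is below $M(p-1)$. Divide the variables into:

- $m$ sets of size $\kappa_K=\lfloor\alpha\kappa/\gamma_0\rfloor$;
- one set of size $\kappa_Z$, equal to 0 for single type and $\lfloor\kappa/\gamma_0\rfloor$ for nested type;
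- the remaining $\kappa_T\le\kappa/\gamma_0+m+1$ variables.

The $T=(p-1)^{\kappa_T}$ assignments to the last set are the phases.

The power sum $\sum_{u\in\mathbb F_p^*}u^a$ is $-1$ if $p-1$ divides $a$, and 0 otherwise. So within a phase, the sum over the other variables equals $(-1)^{\kappa-\kappa_T}$ times the sum of the coefficients whose exponents are all multiples of $p-1$. There are at most $M^\kappa$ such exponent vectors, and each will be a target.

Finally, substitute $x_\ell,x_\ell^{Mp},x_\ell^{(Mp)^2},\dots$ for the variables of the $\ell$-th set, and likewise powers of $z$ for the set of size $\kappa_Z$. This is injective on monomials with all exponents below $Mp$. We obtain instances with $K=(Mp)^{\kappa_K}$, $Z=(Mp)^{\kappa_Z}$ and $|V|\le\kappa p$. The bounds follow from $Mp=O(N^{\kappa+1})$. ∎

**Step 2:** We encode Coefficient by repair trees. Call the children of the root *groups*, and their children *options*. Both constructions have a *probe group* with one option per phase. This option, the *probe*, consists of two tuples with label 2 that are consecutive in the order and do not conflict with each other. Every repair contains exactly one probe.

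The order has three parts:

1. a *header*, sorted by decreasing label, to which every repair contributes an even number of tuples with label 2;
2. the probes, in order of phase, interleaved with tuples of label 1;
3. a *tail* of tuples with label 1, including $k$ certain ones.

We will ask for a tally $c^*$ with $c^*_2$ odd, and set $k=|c^*|$.

**Claim.** *Suppose that $c_1^*>0$ or that the header is empty. A repair is counted by $\mathrm{cnt}(D,c^*)$ exactly when its tuples before its probe have tally $c^*-\mathbf e_2$.*

Indeed, consider a counted repair. If its $k$-th tuple were in the header, then $c_1^*>0$ would force its first $k$ tuples to include all its header tuples with label 2. Their number is even, a contradiction. After the header, the running count of label 2 is odd only at the first tuple of the probe, so this is the $k$-th tuple. The converse is immediate.

**Sublemma 2.** *If $Z=1$, one can construct in time $(T+K)\Lambda^{O(1)}$ a 3-tree $D$ and a tally $c^*$, with $|c^*|\le K\Lambda^{O(1)}$, such that $\mathrm{cnt}(D,c^*)$ is congruent to the target coefficient modulo $p$.*

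*Proof of Sublemma 2.* Increase $K$ to a power of two, $K=2^h$. Add phases with zero polynomials until $K$ divides $T$. Divide the phases into *epochs* of $K$ consecutive phases, indexed within each epoch by $j=0,\dots,K-1$. Put $M'=M+h$ and $W=2M'$.

Besides the probe group, create $M$ *factor groups* and $h$ *counter groups*. Each of their options belongs to one epoch and has a *base vector*. For every epoch:

- factor group $i$ has $p-1$ options with base vector $v$, for each $x^v\in V$;
- counter group $i\in\{0,\dots,h-1\}$ has two options, with base vectors $0$ and $M'2^i\mathbf e_1$, which represent the bit values 0 and 1.

In a phase $s$ with index $j$, some options of its epoch are *on*, and all other options are *off*. In factor group $i$, the number of on options with base vector $v$ is the coefficient of $x^v$ in $P_{s,i}$, read in $\{0,\dots,p-1\}$. In counter group $i$, only the option representing bit $i$ of $K-1-j$ is on.

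An option with base vector $v$ receives header tuples with tally $Wv+\mathbf e_1$. In each phase of its own epoch it receives $W$ further tuples with label 1. If it is on, $W-1$ of them precede the probe of that phase and one follows it. If it is off, all $W$ follow the probe. All tuples of a phase precede those of the next phase.

Just before the probe of a phase with index $j$, an on option has tally $W(v+(j+1)\mathbf e_1)$. An off option, from any epoch, has a count of label 1 that is congruent to 1 modulo $W$. Set

$$c^*=W(c+M'K\mathbf e_1)+\mathbf e_2 .$$

By the Claim, a counted repair with this probe chooses a number of off options that is divisible by $W$. It chooses only $M'<W$ options outside the probe group, so all of them are on. In particular, its counter options are forced. If its factor options have base vectors $v_1,\dots,v_M$, its tally before the probe is

$$W\Big(\sum_iv_i+M'(K-1-j)\mathbf e_1+M'(j+1)\mathbf e_1\Big)=W\Big(\sum_iv_i+M'K\mathbf e_1\Big).$$

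Thus the counter cancels the tuples accumulated during the epoch, and the repair is counted exactly when $\sum_iv_i=c$. Modulo $p$, the number of such choices is the coefficient of $x^c$ in $\prod_iP_{s,i}$. Summing over the probes proves the congruence.

Outside the probe group there are $(T/K)\Lambda^{O(1)}$ options, each with $K\Lambda^{O(1)}$ tuples. This gives the size bound. ∎

**Sublemma 3.** *For any $Z$, one can construct in time $(T+K+Z)\Lambda^{O(1)}$ a 4-tree $D$ and a tally $c^*$, with $|c^*|\le K\Lambda^{O(1)}$, such that the target coefficient can be read from $\mathrm{cnt}(D,c^*)$ within the same time. If $K=1$, then $|c^*|=1$.*

*Proof of Sublemma 3.* If $K>1$, multiply the target and every $P_{s,1}$ by $x_1$, so that $c_1>0$. This at most doubles $K$ and $|V|$. Put $W=2M$, and let $b$ be least with $2^b>T(|V|pT)^M$.

Besides the probe group, create one group for each $i\in[M]$. It has an option for every $x^vz^j\in V$. The children of this option are the following $\oplus$-nodes, which we call *blocks*:

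- singleton blocks in the header, with total tally $Wv$;
- $bj$ blocks of two tuples each, in the tail;
- one *switch block* of tuples with label 1.

We arrange that, for every $s$, the number of switch tuples after probe $s$ is congruent modulo $p$ to the coefficient of $x^vz^j$ in $P_{s,i}$. To do so, process $s=T,\dots,1$ and put between 1 and $p$ switch tuples in the gap that follows probe $s$.

Set $c^*=Wc+\mathbf e_2$. If $K=1$, the header is empty and $c^*=\mathbf e_2$, so the Claim applies in either case.

Consider a counted repair with probe $s$. The number of its switch tuples before the probe is divisible by $W$ and is at most $M$, so it is zero. Hence the repair is counted exactly when its options satisfy $\sum_iv_i=c$ and all its switch tuples follow the probe. Its tail tuples can be chosen in $2^{b\sum_ij_i}$ ways. Therefore

$$\mathrm{cnt}(D,c^*)=\sum_{j\ge0}C_j2^{bj},$$

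where $C_j$ counts the admissible choices of a probe, options and switch tuples with $\sum_ij_i=j$. By construction, $C_j$ is congruent to the coefficient of $x^cz^j$ in $\sum_s\prod_iP_{s,i}$. Moreover $C_j\le T(|V|pT)^M<2^b$, so $C_\zeta$ is a digit of the count in base $2^b$.

Each of the $M|V|$ options has $O(WK+bZ+pT)$ tuples, which gives the size bound. ∎

**Step 3:** Suppose that counting with $k\le n^\alpha$ takes time $O(n^\gamma)$, where $\gamma\ge1$. Apply Sublemma 1, followed by Sublemma 2 for single type or Sublemma 3 for nested type. Then apply Lemmas 10 and 7. We obtain $N^{O(\sqrt d)}$ queries over $\mathbf R$ with

$$n\le N^{d/\gamma_0+O(\sqrt d)},\qquad k\le N^{\alpha d/\gamma_0+O(\sqrt d)}.$$

If $\alpha>0$, padding ensures $k\le n^\alpha$ and preserves the form of the bound on $n$. If $\alpha=0$, then already $k=1$. Hence $\mathrm{ds}_d\le\gamma d/\gamma_0+O(\sqrt d)$, and letting $d\to\infty$ gives $\gamma\ge\sigma\gamma_0$. ∎

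The route through Sublemma 2 needs the answers only modulo $p$, and 3-trees are also available for nested type. This proves the lower bound for modular counting stated in Section 4.

## 7 Primary Keys

Under a key, every option is a single tuple, so the gadgets above are unavailable. What remains is a product of affine forms with unary coefficients.

**Lemma 12.** *Let $F$ be a product of $j$ nonzero affine forms in $x_1,\dots,x_m$, whose coefficients are nonnegative integers with total sum $n_0$. Every coefficient of $(x_1-x_2)F$ can be computed from two values $\mathrm{cnt}(D,c)$, where $D$ is a 2-tree with $O(n_0)$ tuples and $|c|\le j+1$.*

*Proof.* The coefficient of $x^c$ is zero unless $1\le|c|\le j+1$, so assume this and let $k=|c|$. For each form $a_0+\sum_\ell a_\ell x_\ell$, create a block of mutually conflicting tuples: $a_\ell$ *near* tuples with label $\ell$ for each $\ell$, and $a_0$ *far* tuples with label 1. Then $F$ enumerates the repairs by the tally of their near tuples.

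Between the near and the far tuples, put two certain tuples with labels 1 and 2. Append $k$ certain tuples at the end. Let $D_1$ have the middle pair in the order $1,2$, and $D_2$ in the order $2,1$.

The first $k$ tuples of a repair form the same set in both orders, unless it has exactly $k-1$ near tuples. Writing $[x^c]$ for a coefficient, we get

$$\mathrm{cnt}(D_1,c)-\mathrm{cnt}(D_2,c)=[x^{c-\mathbf e_1}]F-[x^{c-\mathbf e_2}]F=[x^c](x_1-x_2)F.\qquad∎$$

We also use the power-sum identity behind the Chevalley–Warning theorem. For $Q\in\mathbb F_p[x_1,\dots,x_m]$,

$$\sum_{x\in\mathbb F_p^m}Q(x)=(-1)^m\sum_{i_1,\dots,i_m\ge1}\big[x_1^{(p-1)i_1}\cdots x_m^{(p-1)i_m}\big]Q.\tag{1}$$

### 7.1 The Number of Labels as a Parameter

*Proof of Theorem 6.* Trivial type was handled in Section 5. Every other type realizes all 2-trees.

For #P-hardness, we count perfect matchings [16] in a bipartite graph with $N$ vertices per side and no isolated vertices. Name the right vertices $2,\dots,N+1$. Each left vertex becomes a block with one tuple per neighbor, labeled by that neighbor. Add two certain tuples with label 1, and let $k=N+2$. A repair predicts 1 exactly when it is a perfect matching.

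For #W[1]-hardness, we count $m$-cliques, which is #W[1]-complete [7]. Let the vertex set be $\mathcal V=\{0,\dots,N-1\}$. Take a prime $p>N^2$ and let $\mathcal E=\{u+Nv:uv\text{ is an edge}\}$. By Fermat's little theorem, the polynomial

$$Q=\Big((x_1-x_2)\prod_j\prod_{a\in\mathbb F_p\setminus\mathcal V}(x_j-a)\prod_{i<j}\prod_{a\in\mathbb F_p\setminus\mathcal E}(x_i+Nx_j-a)\Big)^{p-1}$$

is the indicator of ordered $m$-cliques on $\mathbb F_p^m$.

Let $P$ be the least power of $p$ above $\deg Q$. Over $\mathbb F_p$,

$$\prod_{a\ne0}(x-a)^{P-1}=(x^{p-1}-1)^{P-1}=\sum_{i=0}^{P-1}x^{(p-1)i}.$$

So the sum on the right of (1) is the coefficient of $\prod_jx_j^{(p-1)P}$ in $Q\prod_j(x_j^{p-1}-1)^{P-1}$. This polynomial is $x_1-x_2$ times a product of $\mathrm{poly}(m,p)$ affine forms. Lift their coefficients to $\{0,\dots,p-1\}$ and apply Lemmas 12 and 10. With $2^m$ queries, each using $m$ labels, we obtain the number of ordered cliques modulo $p$.

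By Bertrand's postulate, there are $m$ primes in $(N^2,2^mN^2]$. Their product exceeds $N^m$, so the Chinese remainder theorem recovers the count. ∎

### 7.2 A Nearly Optimal Exponent

The preceding reduction stores one vertex per label. To approach the upper bound, we store many vertices per label, and we spend a few labels on shortening the unary coefficients.

**Theorem 13.** *Let $\mathbf R$ have key type, let $1\le r<m$, and put $s=m+1-r$ and $\mu=\min\{\alpha,r/(r+1)\}$. Then $e(\mathbf R,m,\alpha)\ge\eta\mu s$.*

*Proof.* Assume $\alpha>0$, since otherwise there is nothing to prove. Fix $q\ge2$ and $0<\delta<1$. We reduce from finding a $d$-clique in a $q$-uniform hypergraph on $[N]$. Constant factors may depend on $d$, but constants hidden in exponents do not.

**Step 1:** We pack the clique into $s\ge2$ numbers. Choose distinct primes $\pi_{j,a}>q/\delta$ for $j\in[s]$ and $a\in[q]$, and let $\Delta$ be their product. Let $E$ be the least multiple of $\Delta$ with $(1-\delta)sE\ge d$.

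We view $x_1,\dots,x_s$ as words in base $\beta=sN+1$, with digit positions $0,\dots,E-1$. A position of word $j$ is a *gap* if some $\pi_{j,a}$ divides it. Each word has at most $\delta E$ gaps, so we can select $d$ *slots* among the other positions of the words. Include position $\pi_{1,1}$ of word 2 among the slots.

A word is *valid* if it has a digit from $[N]$ in each slot and zero elsewhere. Valid words satisfy $x_1\ne x_2$, because position $\pi_{1,1}$ is a gap of word 1. Choose a prime $\beta^{E+\Delta}<p\le2\beta^{E+\Delta}$.

**Sublemma 4.** *For any $q$ slots there is a form $\lambda=\sum_j\beta^{\theta_j}x_j$, with $0\le\theta_j<\Delta$, whose value modulo $p$ on valid words determines the vertices in these slots.*

*Proof of Sublemma 4.* Let slot $a\in[q]$ be position $u_a$ of word $j(a)$. By the Chinese remainder theorem, choose each $\theta_j$ so that, for all $a$,

$$\theta_j\equiv u_a\pmod{\pi_{j,a}},\qquad\theta_j\equiv0\pmod{\pi_{j',a}}\quad\text{for }j'\ne j.$$

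Adding the shifted words produces no carries, and $\lambda<p$. Consider digit $u_a+\theta_{j(a)}$ of $\lambda$. A word $j\ne j(a)$ contributes its digit at position $u_a+\theta_{j(a)}-\theta_j$. This position is divisible by $\pi_{j,a}$, so it is a gap or lies outside the word. The digit of $\lambda$ is therefore the vertex in slot $a$. ∎

The ordered cliques are now the solutions in $\mathbb F_p^s$ of $s+\binom dq$ constraints, each of which forbids a set of values of one linear form. The first $s$ constraints say that the words are valid. The others say that each $q$ slots hold distinct vertices that form an edge. All forbidden sets can be listed in time $\tilde O(p)$.

**Step 2:** We isolate a solution, in the manner of Valiant and Vazirani [17]. For each word, choose $i$ uniformly from $[\lceil\log_2p\rceil+1]$. Keep each of its $p$ values independently with probability $2^{-i}$, and forbid the others.

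For a set of $t\ge1$ values, some choice of $i$ has $1/4<t2^{-i}\le1/2$. For this choice, exactly one of the values is kept with probability at least $t2^{-i}(1-t2^{-i})\ge1/8$. Apply this successively for $j=1,\dots,s$ to the values that $x_j$ takes in the solutions that have survived so far. If a clique exists, exactly one solution survives with probability $\Omega(\log^{-s}p)$.

Define

$$w(x_1,\dots,x_s)=(x_1-x_2)\prod_{\lambda}\ \prod_{a\text{ forbidden for }\lambda}(\lambda-a),$$

where $\lambda$ ranges over the constraints. This polynomial has degree $O(p)$ and is nonzero exactly on the surviving solutions. So $\sum_xw(x)$ is zero if there is no clique, and nonzero if isolation succeeds. It suffices to compute this sum for polylogarithmically many independent trials.

**Step 3:** We shorten the constant terms. Let $H=\lceil p^{1/r}\rceil$. The sums $\sum_{i=0}^{r-1}h_i(-H)^i$ with $0\le h_i<H$ are $H^r$ consecutive integers, as one sees by replacing $h_i$ with $H-1-h_i$ for odd $i$. So every constant $-a$ is congruent modulo $p$ to such a sum.

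Name the remaining $m-s=r-1$ variables $y_1,\dots,y_{r-1}$, and put $y_0=1$. Obtain $\tilde w$ from $w$ by replacing each constant $-a$ with the corresponding form $\sum_ih_iy_i$. Then

$$\sum_xw(x)=\sum_{(x,y)\in\mathbb F_p^m}\tilde w(x,y)\prod_{i=1}^{r-1}\big(1-(y_i+Hy_{i-1})^{p-1}\big),$$

because the last product is the indicator of $y_i=(-H)^i$ for all $i$.

Expanding that product gives $2^{r-1}$ polynomials $\pm(x_1-x_2)F$. Each $F$ is a product of $O(p)$ nonzero affine forms with coefficients between 0 and $\max\{H,\beta^\Delta\}$. Since the degree is $O(p)$, identity (1) involves only $O(1)$ coefficients.

Lemmas 12 and 10 compute these coefficients by queries with $k=O(p)$ and $n=O(p^{1+1/r}\beta^\Delta)$. After padding to ensure $k\le n^\alpha$, we have $n\le N^{E/\mu+O(1)}$. A counting algorithm with time $O(n^\gamma)$, $\gamma\ge1$, therefore gives

$$\mathrm{hc}_{q,d}\le\frac{\gamma E}{\mu}+O(1)=\frac{\gamma d}{(1-\delta)\mu s}+O(1).$$

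Let $d\to\infty$, then let $\delta\to0$, and take the supremum over $q$. We obtain $\gamma\ge\eta\mu s$. ∎

Theorem 5 follows from Section 5 and Theorems 11 and 13.

## 8 Conclusion

Unless FPT = #W[1], the number of labels must appear in the exponent for every lhs chain of nontrivial type. If exhaustive search for Dominating Set is asymptotically optimal, the cost of counting is $nk^m$ for single type and $n^2k^m$ for nested type, up to subpolynomial factors. For primary keys, assuming $\eta=1$, we have determined the exponent only up to an additive $2\sqrt m$. Most of this loss comes from representing coefficients by repeated tuples, and we do not know whether an algorithm can exploit that restriction.
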